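\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\Hr}{\mathcal{H}_r}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Pol}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Critical Contraction Constant of State-Affine Reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
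We determine how the contraction constant $r$ of state-affine reservoir systems governs their generalization when the number of states is unrestricted. For independent inputs with law $\mu$, the Rademacher complexity over $k$ samples is of order $k^{-1/2}$ below an explicit constant $r_c(\mu)<1$ and is polynomially larger above it. This constant comes from a classical problem in the optimal design of experiments, and a weighted version of that problem gives the exact exponent of decay for every $r$. In the worst case over all input processes, dependent or not, the threshold is $J^{-1/4}$, where $J$ is the number of monomials in the reservoir map. We also compute the minimax exponent for learning such a system from one noisy trajectory with independent inputs. It always exceeds $1/3$, whereas the exponent attainable by any fixed reservoir with a ridge readout tends to zero as $r\to1$.
\end{abstract}

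\section{Introduction}

Reservoir computing (RC) learns a relation between time series by driving a state-space system with the input and reading the output off its state \citep{JH04}. The state space is usually large, and the state equation is usually required to be a contraction, which ensures the {\bfi echo state property}. A basic family is that of the {\bfi state-affine systems (SAS)}
\begin{equation}\label{sas}
{\bf x}_t=p({\bf z}_t){\bf x}_{t-1}+q({\bf z}_t),\qquad y_t=W{\bf x}_t,
\end{equation}
where $p$ and $q$ are polynomials with matrix and vector coefficients. These systems are universal approximators \citep{GO18}. They include bilinear control systems and, for inputs in a finite alphabet, are closely related to weighted automata.

\citet{GGO20} reduced the risk of contractive reservoirs, trained on one weakly dependent trajectory, to a Rademacher complexity $\Rad_k$ over $k$ independent copies of the input. Their main theorem assumes that $\Rad_k\le C/\sqrt k$. For SAS built from $J$ monomials they verify this, with a constant free of the state dimension, when the norms of the coefficients of $p$ stay below $1/J$. The echo state property only requires $\sup_{\bf z}\|p({\bf z})\|\le r<1$. Since $p$ may be $r$ times the identity, their condition can cover all $r$-contractive systems only if $r<1/J$. This raises the question that we answer here. \emph{For which $r$ does contraction alone, with no limit on the number of states, give the rate $1/\sqrt k$, and what is the rate when it does not?}

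The available results leave this open. The bounds of \citet{BM18} for weighted automata with bounded weights grow with the number of states. Their dimension-free bounds need a finite Hankel norm, which contraction over $J$ letters does not supply once $r\ge J^{-1/2}$. The bounds of \citet{CAM25} for quantum reservoirs grow with the number of qubits, those of \citet{SJFD25} for bilinear systems are exponential in the length of the memory window, and those for tensor networks depend on the ranks \citep{MN22}. For selective state-space models, \citet{HBCS25} give upper bounds by covering arguments, and \citet{X26} studies minimax rates for signature features of fractional Brownian paths, whose energy decays factorially. To our knowledge, no threshold in the contraction constant has been identified for any of these models.

Our main contribution is \emph{a formula for the threshold, and for the exact rate beyond it, for every polynomial family and every nondegenerate law $\mu$ of independent inputs}. If $M_\nu$ denotes the Gram matrix of the monomials under a probability measure $\nu$ on the input domain, then the threshold $r_c(\mu)$ satisfies
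\[
r_c(\mu)^{-4}=\min_\nu\ \tr\big[(M_\nu^{-1}M_\mu)^2\big].
\]
This is one of the optimal design problems of \citet{K74}. For bilinear systems with centered inputs in $[-1,1]$ of variance $v$, it gives $r_c=(1+v^2)^{-1/4}$. The same family of design problems gives the metric entropy of the class and the minimax rate for learning it. As $r\to1$, the exponent of uniform convergence tends to zero, and so does the exponent of every method that fixes the reservoir and fits a ridge readout. The minimax squared error nevertheless stays $o(n^{-1/3})$ in the length $n$ of the trajectory.

Several of our tools come from elsewhere. Products of matrix contractions describe the Haagerup tensor norm \citep{PS87}, and our examples use creation operators in the manner of \citet{V74}. Splitting a word into a prefix and a suffix before applying a matrix inequality is the approach of \citet{BM18}, and our distribution-free bound extends the max-norm bound of \citet{SS05} to function spaces. The lower bound combines a change of density in the spirit of \citet{L78} with typical subspaces \citep{S95}; exponents for trace norms of random sums also appear in quantum soft covering \citep{CG24}. The entropy bound uses tensor-train approximation \citep{VC06,O11,SU14} and a covering argument as in \citet{RSS17}. The new steps are the link with optimal designs and a stopped two-sided expansion of the matrix products, which gives a matching upper bound at every sample size.

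\medskip
The material is arranged as follows:
\begin{itemize}
\item Section~\ref{sec:prelim} fixes the notation and introduces the systems and the design problems.
\item Section~\ref{sec:learn} describes the hypothesis class, the assumptions on the data, and the quantities to be estimated.
\item Section~\ref{sec:main} states the results on Rademacher complexities, on risk bounds for one trajectory, and on minimax rates. The appendices in Section~\ref{sec:app} contain the proofs.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, their $\ell^p$-norm is $\|\cdot\|_{S_p}$, and $\preceq$ is the semidefinite order. For a map $\phi$ with values in $\R^J$ and $x=(x_1,\dots,x_\ell)$, put $\phi^{\otimes\ell}(x)=\phi(x_1)\otimes\dots\otimes\phi(x_\ell)$. Its coordinates $\phi_u(x)=\prod_i\phi_{u_i}(x_i)$ are indexed by words $u\in\{1,\dots,J\}^\ell$. Likewise $\lambda_u=\prod_i\lambda_{u_i}$ for a vector $\lambda\in\R^J$, and $h_\ell(x)=\prod_ih(x_i)$ for a scalar function $h$.

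The letters $C,c$ denote positive constants that may change from line to line. They may depend on the polynomial family, on $r$, on the loss, and on the law of the data. They never depend on the state dimension, the sample size, or the memory length $L$.

\subsection{State-affine systems}

Let $D\subset\R^d$ be compact. Let $\Pol$ be a vector space of polynomial functions on $D$ that contains the constants and has finite dimension $J\ge2$. We consider systems \eqref{sas} with states in $\R^N$, scalar output, and all entries of $p$ and $q$ in $\Pol$. Put $M_p=\sup_D\|p\|$ and $M_q=\sup_D\|q\|$. If $M_p<1$, every input sequence ${\bf z}=(\dots,{\bf z}_{-1},{\bf z}_0)$ in $D$ determines a unique bounded state sequence. The output at time zero is the {\bfi reservoir functional}
\begin{equation}\label{series}
H^{p,q}_W({\bf z})=\sum_{L=1}^\infty W\,p({\bf z}_0)\cdots p({\bf z}_{-L+2})\,q({\bf z}_{-L+1}).
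\end{equation}

\subsection{Designs}\label{sec:design}

For a finite measure $\rho$ on $D$, let $M_\rho$ be the Gram matrix in $L^2(\rho)$ of a basis of $\Pol$. A {\bfi design} is a probability measure $\nu$ on $D$ for which $M_\nu$ is invertible. If $M_\rho$ is also invertible, there is an {\bfi adapted basis} $e=(e_1,\dots,e_J)$ of $\Pol$ with
\[
\int ee^\top d\nu=I,\qquad \int ee^\top d\rho=\diag(\lambda_1,\dots,\lambda_J),
\]
where $\lambda_i>0$ are the eigenvalues of $M_\nu^{-1}M_\rho$. For $b>0$ define
\begin{equation}\label{kappa}
\kappa_b(\rho)=\min_{\nu}\Big(\tr\big[(M_\nu^{-1}M_\rho)^{1/b}\big]\Big)^b=\min_\nu\Big(\sum_i\lambda_i^{1/b}\Big)^b,
\end{equation}
where $\nu$ ranges over all designs. For a design $\mu$ and $0<b\le1/2$ we also need the weighted version
\begin{equation}\label{kappastar}
\kappa_b^*(\mu)=\min\Big\{\kappa_b(h^{2b-1}\mu)\ \Big|\ h\colon D\to(0,\infty)\text{ continuous},\ \int h\,d\mu=1\Big\}.
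\end{equation}
Thus $\kappa_b^*\le\kappa_b$, with equality for $b=1/2$. Lemma~\ref{lem:design} shows that both minima are attained and that $\kappa_b(\mu)$ increases strictly and continuously from $1$ to $\infty$ as $b$ runs through $(0,\infty)$.

\section{The learning problem for state-affine systems}\label{sec:learn}

\paragraph{Hypothesis class.} For $0<r<1$ we study
\[
\Hr=\big\{H^{p,q}_W\ \big|\ N\ge1,\ M_p\le r,\ M_q\le1,\ \|W\|\le1\big\}.
\]
Other bounds on $M_q$ and $W$ only rescale this class. Its elements are bounded by $1/(1-r)$ and continuous on a compact metrizable space, so the suprema below are measurable.

\paragraph{Input and target processes.} The input is a process ${\bf Z}=({\bf Z}_t)_{t\le0}$ with values in $D$, and the target is a real process $(Y_t)_{t\le0}$. We use two assumptions. The second is the geometric weak dependence condition of \citet{GGO20}.

\begin{assumption}\label{ass:iid}
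The inputs ${\bf Z}_t$ are independent with common law $\mu$, and $M_\mu$ is invertible.
\end{assumption}

\begin{assumption}\label{ass:shift}
We have $({\bf Z}_t,Y_t)=G(\dots,\xi_{t-1},\xi_t)$ for a measurable map $G$ and i.i.d.\ random vectors $\xi_t$, and $\E[Y_0^2]<\infty$. Replacing $(\xi_t)_{t\le-\tau}$ by an independent copy changes $({\bf Z}_0,Y_0)$ by an amount whose expected norm decays geometrically in $\tau$.
\end{assumption}

\paragraph{Risk and complexity.} Let the loss $\mathcal L\colon\R\to\R$ be Lipschitz with $\mathcal L(0)=0$. The {\bfi risk} and the {\bfi empirical risk} of $H$ are
\[
R(H)=\E\big[\mathcal L(H({\bf Z})-Y_0)\big],\qquad
\widehat R_n(H)=\frac1n\sum_{i=0}^{n-1}\mathcal L\big(H({\bf Z}_{-i}^{-n+1})-Y_{-i}\big).
\]
Here ${\bf Z}_{-i}^{-n+1}$ is $({\bf Z}_{-n+1},\dots,{\bf Z}_{-i})$, padded on the left with a fixed point of $D$. We put $\overline\Delta_n=\sup_{H\in\Hr}|R(H)-\widehat R_n(H)|$. The {\bfi Rademacher complexity} of a class $\mathcal H$ is
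\[
\Rad_k(\mathcal H)=\frac1k\,\E\sup_{H\in\mathcal H}\Big|\sum_{j=1}^k\varepsilon_jH({\bf Z}^{(j)})\Big|,
\]
where the ${\bf Z}^{(j)}$ are copies of ${\bf Z}$, the $\varepsilon_j$ are uniform signs, and all are independent.

\paragraph{Regression from one trajectory.} Under Assumption~\ref{ass:iid}, write $\|H\|_\mu^2=\E[H({\bf Z})^2]$, and let $\mathcal N(\epsilon)$ be the least size of an $\epsilon$-net of $\Hr$, contained in $\Hr$, for this norm. In the regression model,
\[
Y_t=H(\dots,{\bf Z}_{t-1},{\bf Z}_t)+\eta_t,
\]
where $H\in\Hr$ is unknown and the $\eta_t$ are i.i.d.\ standard normal and independent of ${\bf Z}$. The {\bfi minimax risk} is $\mathcal E_n=\inf_{\widehat H}\sup_{H\in\Hr}\E\|\widehat H-H\|_\mu^2$, where $\widehat H$ ranges over all estimators based on $({\bf Z}_{-i},Y_{-i})_{0\le i<n}$.

\section{Main Results}\label{sec:main}

\subsection{Rademacher complexity of contractive state-affine systems}

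Our first theorem gives the rate for every contraction constant and every input law allowed by Assumption~\ref{ass:iid}.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:iid} holds, and put
\[
r_c(\mu)=\kappa_{1/2}(\mu)^{-1/2},\qquad
\beta=\sup\big\{b\in(0,\tfrac12]\ \big|\ r^2\kappa_b^*(\mu)\le1\big\}.
\]
Then $J^{-1/4}\le r_c(\mu)<1$, and the following statements hold.
\begin{description}
\item[(i)] For every $r\in(0,1)$ we have $\Rad_k(\Hr)=k^{-\beta+o(1)}$ as $k\to\infty$.
\item[(ii)] If $r<r_c(\mu)$, then $c/\sqrt k\le\Rad_k(\Hr)\le C/\sqrt k$ for all $k$.
\item[(iii)] If $r>r_c(\mu)$, then $\beta<1/2$. Moreover, $\beta\to0$ as $r\to1$.
\end{description}
\end{theorem}

Thus there is always a range of contraction constants in which the echo state property holds and the parametric rate fails. The lower end of this range depends on $\mu$ only through $M_\mu$.

\begin{example}[Bilinear systems]\label{ex:bilinear}
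Let $D$ be the unit ball of $\R^d$ and $\Pol$ the space of affine functions. Let $\mu$ be centered with covariance $(v/d)I$, $0<v\le1$. For $\nu$ uniform on the sphere, the adapted basis is $(1,\sqrt d\,{\bf z})$ and $\lambda=(1,v,\dots,v)$. The optimality criterion \eqref{kiefer} below holds, so
\[
\kappa_b(\mu)=(1+d\,v^{1/b})^b,\qquad r_c(\mu)=(1+d\,v^2)^{-1/4}.
\]
For $d=1$, the threshold is about $0.841$ for random signs and about $0.974$ for uniform inputs on $[-1,1]$.
\end{example}

\begin{example}[Finite alphabets]
Let $D$ have $J$ points, of masses $\mu_i>0$, and let $\Pol$ contain all functions on $D$. The eigenvalues in \eqref{kappastar} satisfy $\mu_i^{2-2b}=\lambda_i\,\nu_i\,(h_i\mu_i)^{1-2b}$. H\"older's inequality and its equality case give
\[
\kappa_b^*(\mu)=\Big(\sum_i\mu_i^{(2-2b)/(2-b)}\Big)^{2-b},\qquad r_c(\mu)=\Big(\sum_i\mu_i^{2/3}\Big)^{-3/4}.
\]
Hence $\log(1/r_c)$ is one quarter of the R\'enyi entropy of order $2/3$ of the input.
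\end{example}

The lower limit $J^{-1/4}$ for the threshold remains valid under any dependence.

\begin{proposition}\label{prop:free}
Put $b_0=2\log(1/r)/\log J$. For every input process with values in $D$ and every $k$,
\[
\Rad_k(\Hr)\le C\cdot\begin{cases}k^{-1/2},&r<J^{-1/4},\\ k^{-1/2}\log(2k),&r=J^{-1/4},\\ k^{-b_0},&r>J^{-1/4},\end{cases}
\]
where $C$ depends only on $r$ and $J$. If the inputs are i.i.d.\ with a law $\mu$ that maximizes $\det M_\mu$, then $\Rad_k(\Hr)\ge\frac r2k^{-b_0}$.
\end{proposition}

\subsection{Risk bounds from one trajectory}

The transition is also present in the gap between the training and the generalization error.

\begin{corollary}\label{cor:risk}
Suppose that Assumption~\ref{ass:shift} holds and let $n\ge2$.
\begin{description}
\item[(i)] If $r<J^{-1/4}$, or if Assumption~\ref{ass:iid} holds and $r<r_c(\mu)$, then $\E[\overline\Delta_n]\le C\sqrt{\log(n)/n}$.
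\item[(ii)] If $r>J^{-1/4}$, then $\E[\overline\Delta_n]\le C(\log(n)/n)^{b_0}$.
\item[(iii)] If Assumption~\ref{ass:iid} holds, then $\E[\overline\Delta_n]\le n^{-\beta+o(1)}$. Equality holds for the absolute loss when the variables $(1-r)Y_t$ are i.i.d.\ uniform signs independent of ${\bf Z}$.
\end{description}
\end{corollary}

By Markov's inequality, each of these upper bounds, divided by $\delta$, holds for $\overline\Delta_n$ with probability at least $1-\delta$.

\subsection{Minimax rates and fixed reservoirs}

Although $\beta$ can be arbitrarily small, the exponent of the minimax risk has a universal lower bound.

\begin{theorem}\label{thm:minimax}
Suppose that Assumption~\ref{ass:iid} holds, and let $s>0$ be the unique solution of $r^2\kappa_s(\mu)=1$. Then, as $\epsilon\to0$ and $n\to\infty$,
\[
\log\mathcal N(\epsilon)=\epsilon^{-\frac4{1+2s}+o(1)},\qquad \mathcal E_n=n^{-\frac{1+2s}{3+2s}+o(1)}.
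\]
\end{theorem}

The exponent $(1+2s)/(3+2s)$ exceeds $1/3$ for every $r$, every degree, and every input dimension. It exceeds $1/2$ exactly when $r<r_c(\mu)$.

Call an estimator {\bfi linear} if $\widehat H=\sum_{i<n}Y_{-i}\Psi_i$, where the square-integrable functionals $\Psi_i$ depend only on the inputs and on independent randomness. A least-squares or ridge readout on any fixed or randomly generated reservoir is linear, provided that the hyperparameters are chosen without looking at the targets. The reservoir may have any size and need not be state-affine.

\begin{proposition}\label{prop:linear}
Suppose that Assumption~\ref{ass:iid} holds. Choose $f\in\Pol$ with $\sup_D|f|\le1$, $\int f\,d\mu=0$, and $v=\int f^2d\mu>0$, and let $s_0>0$ solve $r^2(1+v^{1/s_0})^{s_0}=1$. Then
\[
\inf_{\widehat H\ \mathrm{linear}}\ \sup_{H\in\Hr}\E\|\widehat H-H\|_\mu^2\ge n^{-\frac{s_0}{1+s_0}+o(1)}.
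\]
\end{proposition}

Since $s_0\to0$ as $r\to1$, fixed reservoirs are polynomially suboptimal for every $\Pol$ and $\mu$ when $r$ is close to one. In Example~\ref{ex:bilinear} with $d=1$ we can take $s_0=s$, so they are polynomially suboptimal for every $r$. For instance, with random sign inputs and $r=0.9$, the minimax exponent is about $0.446$, while the exponent of a linear estimator is below $0.234$.

\begin{remark}
At $r=r_c(\mu)$, Theorem~\ref{thm:main} gives the rate $k^{-1/2+o(1)}$, and we do not decide whether $\sqrt k\,\Rad_k(\Hr)$ is bounded. For dependent inputs we obtain the worst-case threshold, but not a formula for each process. The estimator in Theorem~\ref{thm:minimax} uses $r$ and $M_\mu$, and we make no claim about its computational cost.
\end{remark}

\section{Appendices}\label{sec:app}

\subsection{Preliminary results}

Let $\B_L$ be the set of scalar functions
\[
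f(z_1,\dots,z_L)=p_1(z_1)\cdots p_L(z_L)
\]
on $D^L$, where the $p_i$ are rectangular matrices of compatible sizes with entries in $\Pol$ and $\sup_D\|p_i\|\le1$. We regard $f$ as a functional by setting $z_i={\bf z}_{-i+1}$. Since $1\in\Pol$, we have $\B_L\subset\B_{L+1}$.

\begin{lemma}\label{lem:prod}
\begin{description}
\item[(i)] We have $r^{L-1}\B_L\subset\Hr$, and every $H\in\Hr$ has the form $\sum_Lr^{L-1}f_L$ with $f_L\in\B_L$. Consequently,
\begin{equation}\label{sandwich}
\sup_Lr^{L-1}\Rad_k(\B_L)\le\Rad_k(\Hr)\le\sum_Lr^{L-1}\Rad_k(\B_L),\qquad \Rad_k(\B_L)\le1.
\end{equation}
\item[(ii)] If $\phi\in\Pol^J$, $\sup_D\|\phi\|\le1$, and $\|G\|\le1$, then $(x,y)\mapsto\phi^{\otimes\ell}(x)^\top G\,\phi^{\otimes\ell}(y)$ belongs to $\B_{2\ell}$.
\item[(iii)] Let $e$ be a basis of $\Pol$ that is orthonormal for some design, and let $p_1\cdots p_L\in\B_L$. Then $p_1\cdots p_i=(e^{\otimes i})^\top V$ and $p_{L-j+1}\cdots p_L=V'e^{\otimes j}$ for constant matrices with $\|V\|_{S_2},\|V'\|_{S_2}\le1$.
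\end{description}
\end{lemma}

\begin{proof}
(i) The decomposition is \eqref{series}. For the inclusion, use a state with $L$ blocks that evolve by ${\bf x}^L_t=p_L({\bf z}_t)$ and ${\bf x}^i_t=r\,p_i({\bf z}_t){\bf x}^{i+1}_{t-1}$ for $i<L$, and read out ${\bf x}^1_t$. The transition matrix is a block shift of norm at most $r$.

(ii) We have $\phi^{\otimes\ell}(y)=(\phi(y_1)\otimes I)(\phi(y_2)\otimes I)\cdots\phi(y_\ell)$ and $\phi^{\otimes\ell}(x)^\top=\phi(x_1)^\top(I\otimes\phi(x_2)^\top)\cdots(I\otimes\phi(x_\ell)^\top)$. Absorb $G$ into an adjacent factor.

(iii) The two partial products are a row and a column of norm at most one. Apply Parseval's identity for the product of the designs.
\end{proof}

\begin{lemma}\label{lem:design}
Let $\mu$ be a design, let $b>0$, and let $M_\rho$ be invertible. Given a design $\nu$ with adapted basis $e$ and eigenvalues $\lambda_i$, put $\pi_i=\lambda_i^{1/b}/\sum_j\lambda_j^{1/b}$ and $\phi_i=\sqrt{\pi_i}\,e_i$.
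\begin{description}
\item[(i)] The minimum in \eqref{kappa} is attained. The design $\nu$ is a minimizer if and only if
\begin{equation}\label{kiefer}
\|\phi(z)\|^2=\sum_i\pi_ie_i(z)^2\le1\qquad\text{for all }z\in D.
\end{equation}
In that case $\lambda_i=\kappa_b(\rho)\pi_i^b$.
\item[(ii)] The function $b\mapsto\kappa_b(\mu)$ is continuous, strictly increasing, and unbounded, and $1<\kappa_b(\mu)\le J^b$.
\item[(iii)] For $b\le1/2$, the minimum in \eqref{kappastar} is attained and exceeds one. There are a minimizer $h$ and an optimal design for $\rho=h^{2b-1}\mu$ such that
\begin{equation}\label{polar}
\phi_i=\kappa_b^*(\mu)^{1/2}\,\pi_i^{b/2}\,h^{1-b}\,\psi_i,\qquad\text{where}\quad \|\psi\|\equiv1,\quad\int\psi\psi^\top h\,d\mu=\diag(\pi).
\end{equation}
\end{description}
\end{lemma}

\begin{proof}
(i) This is the equivalence theorem of \citet{K74}, whose short proof we recall. Along a minimizing sequence $M_\rho\preceq CM_\nu$, so weak compactness gives a minimizer. Write $T=\tr[(M_\nu^{-1}M_\rho)^{1/b}]$. In the adapted basis, perturbing $M_\nu$ by $X$ and $M_\rho$ by $X'$ changes $T$ to first order by
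\begin{equation}\label{deriv}
-b^{-1}\sum_i\lambda_i^{1/b}X_{ii}+b^{-1}\sum_i\lambda_i^{1/b-1}X'_{ii}.
\end{equation}
The function $T=\tr[(M_\rho^{-1/2}M_\nu M_\rho^{-1/2})^{-1/b}]$ is convex in $M_\nu$. So $\nu$ is optimal exactly when the derivative towards each point mass, that is, in the direction $X=e(z)e(z)^\top-I$, is nonnegative. This is \eqref{kiefer}.

(ii) Testing on the constant function shows that $\max_i\lambda_i\ge1$. As $J\ge2$ and all eigenvalues are positive, $\kappa_b(\mu)>1$. The choice $\nu=\mu$ gives $\kappa_b(\mu)\le J^b$. Comparing $\ell^p$-norms gives $\kappa_b<\kappa_{b'}\le J^{b'-b}\kappa_b$ for $b<b'$. Finally, $M_\nu\preceq CM_\mu$ uniformly in $\nu$, so $\kappa_b(\mu)\ge cJ^b$.

(iii) Let $b<1/2$ and $\gamma=1/(1-2b)>1$. We minimize $T$ over all designs $\nu$ and all $\rho=g\mu$ with $g$ in the convex set
\[
\mathcal G=\Big\{g\in L^1(\mu)\ \Big|\ g>0,\ \int g^{-\gamma}d\mu\le1\Big\},
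\]
which contains every $h^{2b-1}$ allowed in \eqref{kappastar}. A minimizing sequence satisfies $M_{g_m\mu}\preceq CM_{\nu_m}$. After passing to a subsequence, $\nu_m\to\nu$ weakly, $M_{g_m\mu}\to M$, and $1/g_m\to u$ weakly in $L^\gamma(\mu)$. For $f\in\Pol$, the map $u\mapsto\int f^2/u\,d\mu$ is convex on the nonnegative functions and lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous. Taking $f=1$ shows that $g=1/u\in\mathcal G$, and general $f$ gives $M_{g\mu}\preceq M\preceq CM_\nu$. These matrices are invertible because $g>0$. Since $T$ is continuous and increasing in $M_\rho$, the pair $(\nu,g)$ is a minimizer.

By \eqref{deriv} and the convexity of $\mathcal G$, the function $g$ minimizes $\int gF\,d\mu$ over $\mathcal G$, where $F=\sum_i\pi_ie_i^2/\lambda_i$ is held fixed. This function is continuous, it is positive because $1\in\Pol$, and $\int gF\,d\mu=\sum_i\pi_i=1$. For any $\tilde g\in\mathcal G$, H\"older's inequality gives
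\[
\int F^{\frac\gamma{\gamma+1}}d\mu\le\Big(\int\tilde gF\,d\mu\Big)^{\frac\gamma{\gamma+1}}\Big(\int\tilde g^{-\gamma}d\mu\Big)^{\frac1{\gamma+1}}\le\Big(\int\tilde gF\,d\mu\Big)^{\frac\gamma{\gamma+1}}.
\]
Equality is attainable, and it holds exactly when $\tilde g^{-\gamma}$ is a probability density proportional to $\tilde gF$. Thus $h:=g^{-\gamma}=gF$ almost everywhere. We may take $h=F^{1/(2-2b)}$ on all of $D$, which is a continuous positive density, and then $g=h^{2b-1}$. For $b=1/2$ the same identities hold with $g=1$, an optimal design for $\mu$, and $h:=F$.

Now put $\psi_i=(\pi_i/(\lambda_iF))^{1/2}e_i$. Then \eqref{polar} follows from $h=gF$, $F=h^{2-2b}$, and $\lambda_i=\kappa_b^*(\mu)\pi_i^b$. Finally, $\max_i\lambda_i\ge\int g\,d\mu\ge1$ by Jensen's inequality, so $\kappa^*_b(\mu)>1$.
\end{proof}

We also use Theorem~I of \citet{T16}. Let $X_1,\dots,X_k$ be i.i.d.\ centered $d_1\times d_2$ matrices with $\|X_j\|\le K$, and put $\Lambda=4(1+2\lceil\log(d_1+d_2)\rceil)$. Then
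\begin{equation}\label{tropp}
\E\Big\|\sum_jX_j\Big\|\le\Big(\Lambda k\max\big\{\|\E X_1X_1^\top\|,\|\E X_1^\top X_1\|\big\}\Big)^{1/2}+\Lambda K.
\end{equation}
If instead the $X_j$ are i.i.d.\ with $0\preceq X_j\preceq KI$, then centering them and using $X_j^2\preceq KX_j$ gives
\begin{equation}\label{chernoff}
\E\Big\|\sum_jX_j\Big\|\le2k\|\E X_1\|+2\Lambda K.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Assumption~\ref{ass:iid} is in force throughout this subsection. We prove matching bounds for the classes $\B_L$ and then sum over $L$.

\subsubsection{The upper bound}

\begin{proposition}\label{prop:upper}
Let $0<b\le1/2$ and $K>\kappa_b^*(\mu)^{1/2}$. There is a constant $C$, which may also depend on $b$ and $K$, such that $\Rad_k(\B_L)\le CL^2K^Lk^{-b}$ for all $k$ and $L$.
\end{proposition}

The idea is to expand a product from both ends while keeping the effective ranks of the two sides comparable. We stop when the ends meet or when fewer sample points remain than the effective rank. In the second case, the unexpanded middle factors are controlled by contractivity alone.

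\begin{proof}
Take $h,\nu,e,\lambda$ from Lemma~\ref{lem:design}(iii) and write $\kappa=\kappa_b^*(\mu)>1$.

\medskip\noindent{\bf Step 1: pieces of one block.} Let $\ell$ be a block length, to be fixed below. Group the words of length $\ell$ by the number of occurrences of each letter. There are at most $(\ell+1)^J$ groups $U$. On each of them $\lambda_u$ has a constant value $\lambda_U$, and the vector $e_U=(e_u)_{u\in U}$ satisfies
\begin{equation}\label{group}
\int e_Ue_U^\top\,h_\ell^{2b-1}d\mu^{\otimes\ell}=\lambda_UI,\qquad |U|^b\lambda_U\le\kappa^\ell.
\end{equation}
For each $U$, partition $D^\ell$ into cells. One cell is $\{\|e_U\|\le1\}$. The rest is divided according to the dyadic intervals that contain $\|e_U\|^2$ and $h_\ell$. Since $e$, $h$, and $1/h$ are bounded, there are $O(\ell^2)$ cells.

A \emph{piece} is a pair $\alpha=(U,A)$ consisting of a group and one of its cells, and we put $e_\alpha=e_U\mathbf 1_A$. We discard the pieces for which $e_\alpha=0$ almost everywhere. For the others, with expectations under $\mu^{\otimes\ell}$, define
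\[
a_\alpha=\mu^{\otimes\ell}(A),\qquad B_\alpha=\sup\|e_\alpha\|^2,\qquad Q_\alpha=\frac{a_\alpha B_\alpha}{\|\E\,e_\alpha e_\alpha^\top\|}\ge1,\qquad w_\alpha=B_\alpha^{1/2}\Big(\frac{a_\alpha}{\sqrt{Q_\alpha}}\Big)^{1-b}.
\]
The number $Q_\alpha$ is the effective rank of the piece.

We claim that $w_\alpha^2\le2\kappa^\ell$. For the cell $\{\|e_U\|\le1\}$ we have $w_\alpha\le1$. For any other cell, let $y/2<h_\ell\le y$ on $A$, and put $\tau=\|\E\,e_\alpha e_\alpha^\top\|$. Then $a_\alpha\le2/y$ by Markov's inequality, $\tau\le y^{1-2b}\lambda_U$ by \eqref{group}, and $a_\alpha B_\alpha\le2\,\E\|e_\alpha\|^2\le2|U|\tau$. Therefore
\[
w_\alpha^2=(a_\alpha B_\alpha)^b\,\tau^{1-b}a_\alpha^{1-2b}\le(2|U|)^b\,\tau\,a_\alpha^{1-2b}\le2^{1-b}|U|^b\lambda_U\le2\kappa^\ell.
\]
The number of pieces is polynomial in $\ell$. We can thus fix $\ell$ so large that
\begin{equation}\label{sumw}
\sum_\alpha w_\alpha\le K^\ell.
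\end{equation}
From now on constants may depend on $\ell$. In particular, $C_0=\max_\alpha Q_\alpha/a_\alpha$ is a constant.

\medskip\noindent{\bf Step 2: the stopped expansion.} Since the classes $\B_L$ increase, we may assume that $L=m\ell$. Write $f\in\B_L$ as $P_1(x_1)\cdots P_m(x_m)$, where $x_i\in D^\ell$ and $P_i=\sum_ue_uP_{i,u}$ is the product of the factors in the $i$th block. For $\alpha=(U,A)$ put $P_i^\alpha=\mathbf 1_A\sum_{u\in U}e_uP_{i,u}$. Then $P_i=\sum_\alpha P_i^\alpha$ outside a null set that does not depend on $f$.

A \emph{node} $\omega$ assigns pieces to the first $i$ and the last $i'$ blocks, where $i+i'\le m$. Let $f_\omega$ be obtained from $f$ by replacing each of these blocks by its assigned piece. Let $a,B,Q,w$ be the products of the corresponding numbers over the left pieces. Let ${\bf e}$ be the tensor product of their maps $e_\alpha$, and let $\iota$ be the product of the indicators of their cells. Primes denote the same objects for the right pieces, and empty products equal one. The blocks of the input are independent, so $({\bf e},\iota)$ is independent of $({\bf e}',\iota')$, and
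\begin{equation}\label{node}
\|{\bf e}\|^2\le B\iota,\qquad\E\,\iota=a,\qquad\|\E\,{\bf e}{\bf e}^\top\|=aB/Q,
\end{equation}
and likewise on the right. Taking submatrices in Lemma~\ref{lem:prod}(iii), we get
\begin{equation}\label{factor}
f_\omega={\bf e}^\top V\,\Pi\,V'{\bf e}',\qquad\|V\|_{S_2},\|V'\|_{S_2}\le1,
\end{equation}
where $V,V'$ are constant and $\Pi$ is the product of the unassigned blocks. Thus $\|\Pi\|\le1$ everywhere, and $\Pi=I$ if $i+i'=m$. Put
\[
\Gamma_\omega=\frac{k\,aa'}{\sqrt{QQ'}}.
\]

We grow a tree from the empty node, for which $\Gamma_\omega=k$. A node is a leaf if $i+i'=m$ or $\Gamma_\omega<1$. Otherwise its children assign all possible pieces to one more block, on the left if $Q\le Q'$ and on the right if $Q>Q'$. The tree depends neither on $f$ nor on the sample, and $f=\sum_{\text{leaves}}f_\omega$ outside the null set above. By induction, every node of the tree satisfies
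\begin{equation}\label{balance}
C_0^{-1}\le Q/Q'\le C_0,\qquad\Gamma_\omega\ge C_0^{-1}.
\end{equation}
In particular, $kaa'/Q$ and $kaa'/Q'$ are at most $C\Gamma_\omega$.

\medskip\noindent{\bf Step 3: one leaf.} Let $\Xi_\omega=\sup_{f\in\B_L}|\sum_j\varepsilon_jf_\omega({\bf Z}^{(j)})|$, and let a subscript $j$ denote evaluation at ${\bf Z}^{(j)}$. The vectors ${\bf e},{\bf e}'$ have at most $J^L$ coordinates, so $\Lambda\le CL$ in \eqref{tropp} and \eqref{chernoff}.

If $i+i'=m$, then $\|VV'\|_{S_1}\le1$ gives $\Xi_\omega\le\|\sum_j\varepsilon_j{\bf e}_j{\bf e}_j'^{\top}\|$. By \eqref{tropp}, \eqref{node}, and \eqref{balance},
\[
\E\,\Xi_\omega\le CL\sqrt{BB'}\,(\Gamma_\omega^{1/2}+1).
\]
If $\Gamma_\omega<1$, we drop the signs. By \eqref{factor} and the Cauchy--Schwarz inequality,
\[
\Xi_\omega\le\sup_{V,V'}\sum_j\iota'_j\|V^\top{\bf e}_j\|\cdot\iota_j\|V'{\bf e}'_j\|\le\Big\|\sum_j\iota'_j\,{\bf e}_j{\bf e}_j^\top\Big\|^{1/2}\Big\|\sum_j\iota_j\,{\bf e}'_j{\bf e}_j'^\top\Big\|^{1/2}.
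\]
By \eqref{chernoff}, the first norm has expectation at most $2kaa'B/Q+CLB\le CLB$. The second has expectation at most $CLB'$. Hence $\E\,\Xi_\omega\le CL\sqrt{BB'}$.

Since $\Gamma_\omega\ge C_0^{-1}$ and $1-b\ge1/2$, both cases give
\[
\E\,\Xi_\omega\le CL\sqrt{BB'}\,\Gamma_\omega^{1-b}=CL\,k^{1-b}\,ww'.
\]

\medskip\noindent{\bf Step 4: summation.} Passing to a child multiplies $ww'$ by the weight of the new piece. By \eqref{sumw}, the sum of $ww'$ over the nodes at depth $j$ is at most $K^{\ell j}\le K^L$. There are at most $m+1$ depths, so $k\Rad_k(\B_L)\le CL(m+1)K^Lk^{1-b}$.
\end{proof}

\subsubsection{The lower bound}

\begin{lemma}\label{lem:trace}
Let $\phi\in\Pol^J$ satisfy $\sup_D\|\phi\|\le1$. Let $\chi=\zeta\,T\phi^{\otimes\ell}$, where $T\ne0$ is a matrix and $\zeta\colon D^\ell\to[0,1]$ is measurable. Suppose that $\|\chi\|\le1$, and put $\Sigma=\int\chi\chi^\top d\mu^{\otimes\ell}$. Then
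\[
\Rad_k(\B_{2\ell})\ge\frac{(\tr\Sigma)^2}{\|T\|^2\sqrt{1+3k\tr(\Sigma^2)}}.
\]
\end{lemma}

\begin{proof}
Let $x_j,y_j$ be independent with law $\mu^{\otimes\ell}$, and put $X=\sum_{j\le k}\varepsilon_j\chi(x_j)\chi(y_j)^\top$. Lemma~\ref{lem:prod}(ii) and trace duality give
\[
k\Rad_k(\B_{2\ell})\ge\E\Big\|\sum_j\varepsilon_j\phi^{\otimes\ell}(x_j)\phi^{\otimes\ell}(y_j)^\top\Big\|_{S_1}\ge\|T\|^{-2}\,\E\|X\|_{S_1}.
\]
The second step uses that multiplying the terms of a Rademacher sum by numbers in $[0,1]$ does not increase its expected norm \citep[Theorem~4.4]{LT91}. Next, $\E\|X\|_{S_2}^2=k(\tr\Sigma)^2$. In $\E\tr(XX^\top XX^\top)$ only the terms with four equal indices and the three pairings survive. As $\|\chi\|\le1$,
\[
\E\|X\|_{S_4}^4\le k(\tr\Sigma)^2+k^2\big[2(\tr\Sigma)^2\tr(\Sigma^2)+(\tr(\Sigma^2))^2\big]\le k(\tr\Sigma)^2\big(1+3k\tr(\Sigma^2)\big).
\]
The claim follows from H\"older's inequality $\E\|X\|_{S_2}^2\le(\E\|X\|_{S_1})^{2/3}(\E\|X\|_{S_4}^4)^{1/3}$.
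\end{proof}

\begin{proposition}\label{prop:lower}
Let $0<b\le1/2$. There is $c_b>0$ such that, with $\ell=\lceil c_b\log k\rceil$, we have $\Rad_k(\B_{2\ell})\ge\kappa_b^*(\mu)^\ell\,k^{-b+o(1)}$ as $k\to\infty$.
\end{proposition}

\begin{proof}
Take $h,\pi,\phi,\psi$ from Lemma~\ref{lem:design}(iii), and write $\kappa=\kappa_b^*(\mu)$. Let $S=-\sum_i\pi_i\log\pi_i>0$ and $S'=\int h\log h\,d\mu\ge0$. Define the typical sets
\begin{equation}\label{typical}
U=\big\{u\ \big|\ |\log\pi_u+\ell S|\le\ell^{2/3}\big\},\qquad A=\big\{x\in D^\ell\ \big|\ |\log h_\ell(x)-\ell S'|\le\ell^{2/3}\big\}.
\end{equation}
By Chebyshev's inequality, $\sum_{u\in U}\pi_u\to1$ and $(h\mu)^{\otimes\ell}(A)\to1$. Put $\chi=\mathbf 1_A\,(\psi_u)_{u\in U}$, so that $\|\chi\|\le1$. By \eqref{polar}, this map has the form required in Lemma~\ref{lem:trace}, with $\zeta=\mathbf 1_Ah_\ell^{b-1}/\sup_Ah_\ell^{b-1}$ and
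\[
\|T\|^{-2}=\kappa^\ell\exp\big(-b\ell S+2(1-b)\ell S'+o(\ell)\big).
\]
Also by \eqref{polar}, we have $\int\chi\chi^\top h_\ell\,d\mu^{\otimes\ell}\preceq\diag(\pi_u)_{u\in U}$, and the trace of the left side is at least $\sum_{u\in U}\pi_u-(h\mu)^{\otimes\ell}(A^c)\to1$. Since $h_\ell=e^{\ell S'+o(\ell)}$ on $A$, it follows that
\[
\tr\Sigma=e^{-\ell S'+o(\ell)},\qquad\tr(\Sigma^2)\le\|\Sigma\|\tr\Sigma\le e^{-\ell(S+2S')+o(\ell)}.
\]
Choose $c_b=1/(S+2S')$. Then $k\tr(\Sigma^2)\le e^{o(\ell)}$, and Lemma~\ref{lem:trace} yields
\[
\Rad_k(\B_{2\ell})\ge\kappa^\ell\exp\big(-b\ell(S+2S')+o(\ell)\big)=\kappa^\ell k^{-b+o(1)}.\qedhere
\]
\end{proof}

\subsubsection{Conclusion of the proof}

The bounds on $r_c(\mu)$ follow from Lemma~\ref{lem:design}(ii). The set that defines $\beta$ is nonempty because $\kappa_b^*(\mu)\le J^b$. Since $1\in\Hr$, Khintchine's inequality gives $\Rad_k(\Hr)\ge c/\sqrt k$. If $r<r_c(\mu)$, apply Proposition~\ref{prop:upper} with $b=1/2$ and $1/r_c(\mu)<K<1/r$. The series in \eqref{sandwich} is then at most $C/\sqrt k$, which proves (ii).

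Let $\beta_-\le\beta_+\le1/2$ be the lower and upper limits of $-\log\Rad_k(\Hr)/\log k$, and fix $b\in(0,1/2]$. Suppose first that $r^2\kappa_b^*(\mu)\le1$. Take $K=e^\delta/r$ with $\delta>0$, and $L_0=\lceil\log k/\log(1/r)\rceil$. Then \eqref{sandwich} and Proposition~\ref{prop:upper} give
\[
\Rad_k(\Hr)\le C_\delta L_0^3e^{\delta L_0}k^{-b}+C/k.
\]
As $\delta$ is arbitrary, $\beta_-\ge b$. Suppose instead that $r^2\kappa_b^*(\mu)>1$. Then \eqref{sandwich} and Proposition~\ref{prop:lower} give
\[
\beta_+\le b-c_b\log\big(r^2\kappa_b^*(\mu)\big)<b.
\]
The first case shows that $\beta_-\ge\beta$ and the second that $\beta_+\le\beta$, which proves (i). The second case with $b=1/2$ shows that $\beta<1/2$ when $r>r_c(\mu)$. Since $\kappa_b^*(\mu)>1$, the second case applies to any fixed $b$ once $r$ is close enough to one. This proves (iii). \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:free}}

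We first show that, for every input process and an absolute constant $C$,
\begin{equation}\label{freeL}
\Rad_k(\B_L)\le C\sqrt{Q/k},\qquad Q=J^{\lceil L/2\rceil}.
\end{equation}
Condition on the sample and cut each window in the middle, into $(x_j,y_j)$. Every $f\in\B_L$ has the form $\langle{\bf u}(x),{\bf v}(y)\rangle$ with $\|{\bf u}\|,\|{\bf v}\|\le1$. The coordinates of ${\bf u}$ and ${\bf v}$ lie in two fixed function spaces of dimension at most $Q$. As $F$ and $F'$ range over these spaces, the sets $A=\{j\le k\mid F(x_j)>1,\ F'(y_j)>1\}$ form a class $\mathcal A$ of VC dimension at most $CQ$ that contains the empty set. Its $\epsilon$-covering numbers in the empirical $L^2$-norm are thus at most $(2/\epsilon)^{CQ}$, and Dudley's entropy integral \citep[Theorems~8.3.18 and~8.1.3]{V18} gives
\[
\E\max_{A\in\mathcal A,\ |A|\le\delta k}\Big|\sum_{j\in A}\varepsilon_j\Big|\le C\sqrt{kQ\,\delta\log(2/\delta)},\qquad0<\delta\le1.
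\]
Summing over dyadic $\delta$, we see that $\Xi=\max_{\emptyset\ne A\in\mathcal A}(k/|A|)^{1/4}|\sum_{j\in A}\varepsilon_j|$ satisfies $\E\,\Xi\le C\sqrt{kQ}$.

Let ${\bf g}$ be a standard Gaussian vector, and put $F=\langle{\bf g},{\bf u}\rangle$ and $F'=\langle{\bf g},{\bf v}\rangle$. Then $f=\E_{\bf g}[FF']$, and $FF'$ is a signed sum of the four integrals
\[
\int_0^\infty\!\!\int_0^\infty\mathbf 1\{\pm F>\tau,\ \pm F'>\tau'\}\,d\tau\,d\tau'.
\]
On the sample, each integrand is the indicator of a set $A\in\mathcal A$, and $\E_{\bf g}[|A|/k]\le e^{-\max(\tau,\tau')^2/2}$. By Jensen's inequality,
\[
\Big|\sum_j\varepsilon_jf(x_j,y_j)\Big|\le4\,\Xi\int_0^\infty\!\!\int_0^\infty e^{-\max(\tau,\tau')^2/8}\,d\tau\,d\tau'\le C\,\Xi.
\]
This proves \eqref{freeL}. By \eqref{sandwich}, $\Rad_k(\Hr)\le C\sum_Lr^L\min(1,J^{L/4}k^{-1/2})$. Splitting the sum at $L=2\log k/\log J$ gives the three upper bounds.

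Now let $\mu$ maximize $\det M_\mu$, and let $e$ be orthonormal for $\mu$. Differentiating $\log\det M_\mu$ towards a point mass gives $\|e\|^2\le J$ on $D$ \citep{KW60}. Apply Lemma~\ref{lem:trace} with $\phi=e/\sqrt J$, $\chi=\phi^{\otimes\ell}$, and $\ell=\lfloor\log k/\log J\rfloor+1$. Then $\tr\Sigma=1$ and $k\tr(\Sigma^2)=kJ^{-\ell}\le1$. Hence $\Rad_k(\Hr)\ge r^{2\ell-1}/2\ge\frac r2k^{-b_0}$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:risk}}

We use the truncation and blocking estimates of \citet[Sections~3.2 and~4.1]{GGO20}. Consider a class $\mathcal H$ of reservoir functionals on a fixed state space. Suppose that its reservoir maps are $r$-contractions in the state and $L_R$-Lipschitz in the input, that its states are bounded by $M$, and that its readouts are affine with slope and offset of norm at most one. Under Assumption~\ref{ass:shift}, those estimates give, for all integers $1\le\tau<n$,
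\begin{equation}\label{ggo}
\E\sup_{H\in\mathcal H}|R(H)-\widehat R_n(H)|\le C\big(\varrho^\tau+\Rad_{\lfloor n/\tau\rfloor}(\mathcal H)+\sqrt{\tau/n}\big).
\end{equation}
Here $C$ and $\varrho<1$ depend only on $r$, $L_R$, $M$, the loss, and the law of the data.

For our systems $M=1/(1-r)$. If $\|{\bf x}\|\le M$ and $\|{\bf u}\|=1$, then ${\bf u}^\top(p\,{\bf x}+q)$ is an element of $\Pol$ bounded by $M$. Since $\Pol$ is a finite-dimensional space of Lipschitz functions, $L_R$ can be chosen independently of $N$. Offsets add at most $k^{-1/2}$ to $\Rad_k$, and the classes increase with $N$. By monotone convergence, \eqref{ggo} therefore holds for $\Hr$. For large $n$ take $\tau=\lceil\log n/\log(1/\varrho)\rceil$. Theorem~\ref{thm:main} and Proposition~\ref{prop:free} then give all the upper bounds.

For the lower bound, write $Y_{-i}=M\varepsilon_i$. As $|H|\le M$, we have $|H-Y_{-i}|=M-\varepsilon_iH$, and hence
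\[
R(H)-\widehat R_n(H)=\frac1n\sum_{i<n}\varepsilon_iH({\bf Z}_{-i}^{-n+1}).
\]
Let $L_0=\lceil\log n/\log(1/r)\rceil$ and $k=\lfloor n/L_0\rfloor$. By \eqref{sandwich} and Theorem~\ref{thm:main}, some $L\le L_0$ satisfies $r^{L-1}\Rad_k(\B_L)\ge(\Rad_k(\Hr)-M/n)/L_0=n^{-\beta+o(1)}$. Restrict the supremum to $r^{L-1}\B_L$, and use Jensen's inequality to average out all signs except those with $i=0,L_0,\dots,(k-1)L_0$. The remaining windows are disjoint and fully observed. Thus $\E[\overline\Delta_n]\ge\frac kn\,r^{L-1}\Rad_k(\B_L)\ge n^{-\beta+o(1)}$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:minimax}}

Take $e,\lambda,\pi,\phi$ from an optimal design in Lemma~\ref{lem:design}(i), with $b=s$ and $\rho=\mu$. Write $\kappa=\kappa_s(\mu)=r^{-2}$.

\medskip\noindent{\bf Upper bound on the entropy.} Let $f\in\B_L$. Identify $r^{L-1}f$ with its coefficient tensor in the products of the $\mu$-orthonormal functions $e_i/\sqrt{\lambda_i}$. This identification is isometric, so the tensor has Euclidean norm at most one. Its $i$th unfolding is the matrix whose rows are indexed by the first $i$ letters and whose columns are indexed by the others. By Lemma~\ref{lem:prod}(iii), it equals
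\[
r^{L-1}\,\Theta^{\otimes i}\,VV'\,\Theta^{\otimes(L-i)},\qquad\Theta=\diag(\sqrt{\lambda_1},\dots,\sqrt{\lambda_J}),\qquad\|VV'\|_{S_1}\le1.
\]
We have $\sigma_j(VV')\le1/j$. The sum of $\lambda_u^{1/s}$ over the words of length $i$ is $\kappa^{i/s}$, so $\sigma_j(\Theta^{\otimes i})\le\kappa^{i/2}j^{-s/2}$. By the product inequality for singular values, the unfolding has $\sigma_{3j-2}\le r^{-1}j^{-1-s}$. For every $Q\ge1$, it is thus within $CQ^{-1/2-s}$ in $S_2$ of a matrix of rank at most $Q$.

By \citet[Theorem~2.2]{O11}, if each unfolding of a tensor of order $L$ is within $\delta'$ of rank $Q$, then the tensor is within $\sqrt{L}\,\delta'$ of one whose unfoldings all have rank at most $Q$. After radial projection onto the unit ball, we may assume that this approximation has norm at most one. Successive QR decompositions write it as
\[
(V_1\otimes I)(V_2\otimes I)\cdots V_L,
\]
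where each $V_i$ has norm at most one and, after padding with zeros, a fixed shape with at most $JQ^2$ entries. Replace each $V_i$ by a point in a $(\delta/L)$-net of the spectral norm unit ball. This changes the tensor by at most $\delta$ and leaves at most $(3L/\delta)^{LJQ^2}$ possibilities.

Given a small $\epsilon$, choose $L_0=O(\log(1/\epsilon))$ with $r^{L_0}/(1-r)\le\epsilon/4$. Put $\delta=\epsilon/(8L_0)$ and $Q=\lceil(C\sqrt{L_0}/\delta)^{2/(1+2s)}\rceil$. Each of the first $L_0$ terms of \eqref{series} is then approximated within $2\delta$, so we obtain an $\epsilon/2$-cover of $\Hr$. Moving its centers into $\Hr$ gives
\[
\log\mathcal N(\epsilon)\le L_0^2JQ^2\log(3L_0/\delta)\le C\epsilon^{-4/(1+2s)}\log^9(1/\epsilon).
\]

\medskip\noindent{\bf Lower bound on the entropy.} Let $U$ be the set of typical words in \eqref{typical} for the present $\pi$, and put $Q=|U|=e^{\ell S+o(\ell)}$. The functions $\phi_u$, $u\in U$, are orthogonal in $L^2(\mu^{\otimes\ell})$, with squared norms $\pi_u\lambda_u=\kappa^\ell Q^{-1-s+o(1)}$. Multiply them by factors at most one so that all norms equal the smallest, and call the resulting vector $\Phi$. By Lemma~\ref{lem:prod}, the functional $H_G(x,y)=r^{2\ell-1}\Phi(x)^\top G\,\Phi(y)$ belongs to $\Hr$ whenever $\|G\|\le1$. Since $r^2\kappa=1$,
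\[
\|H_G-H_{G'}\|_\mu=Q^{-1-s+o(1)}\|G-G'\|_{S_2},
\]
with a factor that does not depend on $G$ and $G'$.

At least half of all $Q\times Q$ sign matrices have norm at most $C\sqrt Q$ \citep[Theorem~4.4.5]{V18}. By Hoeffding's inequality, a Hamming ball of radius $Q^2/4$ contains a fraction at most $e^{-Q^2/8}$ of all sign matrices. Greedy selection and rescaling give at least $\frac12e^{Q^2/8}$ contractions with $c\sqrt Q\le\|G-G'\|_{S_2}\le2\sqrt Q$. The corresponding functionals have mutual distances in $[\epsilon_\ell,C\epsilon_\ell]$, where $\epsilon_\ell=Q^{-1/2-s+o(1)}$.

For small $\epsilon$, take the largest $\ell$ with $\epsilon_\ell\ge3\epsilon$ and scale the readouts down. This produces a set $\mathcal M_\epsilon\subset\Hr$ with
\begin{equation}\label{packing}
3\epsilon\le\|H-H'\|_\mu\le C\epsilon\quad\text{for distinct }H,H'\in\mathcal M_\epsilon,\qquad\log|\mathcal M_\epsilon|\ge\epsilon^{-4/(1+2s)+o(1)}.
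\end{equation}
As $\mathcal N(\epsilon)\ge|\mathcal M_\epsilon|$, the entropy formula follows.

\medskip\noindent{\bf Lower bound on the risk.} Reveal the whole input path to the learner. By stationarity, the Kullback--Leibler divergence between the laws of the data under $H$ and $H'$ is then $\frac n2\|H-H'\|_\mu^2$. Fix $\delta>0$ and put $\epsilon^2=n^{-(1+2s)/(3+2s)-\delta}$. By \eqref{packing}, all divergences within $\mathcal M_\epsilon$ are $o(\log|\mathcal M_\epsilon|)$. Fano's inequality gives $\mathcal E_n\ge c\epsilon^2$ for large $n$.

\medskip\noindent{\bf Upper bound on the risk.} Let $L_0=\lceil2\log n/\log(1/r)\rceil$. Keep $k=\lfloor n/L_0\rfloor$ disjoint input windows $x_j$ of length $L_0$, together with the targets at their right ends. Truncating \eqref{series} after $L_0$ terms changes any element of $\Hr$ by at most $Cn^{-2}$ uniformly. By Pinsker's inequality, it changes the law of the data by at most $C/n$ in total variation. All functionals involved are bounded. At an additive cost of $C/n$, we may therefore assume that the true $H$ is truncated, so that the retained data are i.i.d.

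Let $\mathcal F$ consist of the truncations of a minimal $\epsilon$-net, and let $\widehat H$ be the least-squares estimator over $\mathcal F$. It minimizes
\[
Z_F=\sum_{j\le k}\big[(F-H)^2(x_j)-2\eta_j(F-H)(x_j)\big],
\]
where $\eta_j$ is the noise in the $j$th retained target. Integrating out the noise and using boundedness, we get
\[
\E\,e^{-Z_F/4}=\big(\E\,e^{-(F-H)^2(x_1)/8}\big)^k\le e^{-ck\|F-H\|_\mu^2}.
\]
Thus $\E\exp(ck\|\widehat H-H\|_\mu^2-Z_{\widehat H}/4)\le|\mathcal F|$. Also $\E Z_{\widehat H}\le\min_F\E Z_F\le k(\epsilon+Cn^{-2})^2$. Jensen's inequality now gives
\[
\mathcal E_n\le C\Big(\epsilon^2+\frac{\log\mathcal N(\epsilon)}k+\frac1n\Big).
\]
The choice $\epsilon^2=n^{-(1+2s)/(3+2s)}$ completes the proof. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:linear}}

The argument rests on the familiar difficulty that parities pose for linear methods; see for example \citet{DM20}. Put $\pi=v^{1/s_0}/(1+v^{1/s_0})$, so that $r^2=(1-\pi)^{s_0}$ and $r^2v=\pi^{s_0}$. Consider the $Q=\binom Lj$ sets $A\subset\{0,\dots,L-1\}$ of size $j=\lfloor\pi L\rfloor$. The functionals $H_A({\bf z})=r^{L-1}\prod_{i\in A}f({\bf z}_{-i})$ belong to $\Hr$ and are orthogonal. By Stirling's formula, their common squared norm is
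\[
a^2=r^{2L-2}v^j=r^{-2}\big(\pi^j(1-\pi)^{L-j}\big)^{s_0}=Q^{-s_0+o(1)}.
\]
Given a linear estimator, define the random vectors
\[
{\bf c}_A=\big(\langle\Psi_i,H_A/a\rangle_\mu\big)_{i<n},\qquad{\bf h}_A=\big(H_A(\dots,{\bf Z}_{-i-1},{\bf Z}_{-i})/a\big)_{i<n}.
\]
Note that $\E\|{\bf h}_A\|^2=n$. When the true functional is $H_A$, Bessel's inequality and the independence of the noise give
\[
\E\|\widehat H-H_A\|_\mu^2\ge a^2\,\E\big[(1-\langle{\bf c}_A,{\bf h}_A\rangle)^2\big]+\sum_{A'}\E\|{\bf c}_{A'}\|^2.
\]
If $\E\|{\bf c}_A\|^2\le1/(4n)$ for some $A$, then $\E\langle{\bf c}_A,{\bf h}_A\rangle\le1/2$, and the first term is at least $a^2/4$ for that $A$. Otherwise the second term is at least $Q/(4n)$. The worst-case risk is thus at least $\frac14\min(a^2,Q/n)$. Choosing $L$ so that $Q=n^{1/(1+s_0)+o(1)}$ proves the claim. \hfill$\blacksquare$

\end{document}
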